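\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\SP}{\mathbb S}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the cost of minimizing spherically convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sharp restriction on the growth of spherically convex functions and deduce that nonsmooth convex minimization is cheaper on the sphere than in Euclidean space. On a fixed cap smaller than a hemisphere, in high dimension, the number of first-order queries needed to minimize a $1$-Lipschitz convex function to accuracy $\eps\to0$ has exact order $\eps^{-2}/\log(1/\eps)$, for deterministic and randomized methods. The ordinary subgradient method attains this order. If the set of minimizers has diameter at least $D$, where $D$ is positive and less than the diameter of the cap, the exponent of $1/\eps$ drops from $2$ to exactly $2(1-D^2/\pi^2)$.
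\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{eq:prob}
\min\{f(x)~:~x\in C\},\qquad C\subset\SP^n,
\end{equation}
where the set $C$ and the function $f$ are spherically convex. Ferreira and N\'emeth \cite{FN} examined which quadratic forms can play the role of $f$, and found very few. On the positive orthant, in three or more variables, only constants occur. On the Lorentz cone there is one nonconstant example, up to positive multiples and added constants. Quasi-convex and non-homogeneous quadratic functions were treated later; see \cite{FNX,BN}. One motivation given in \cite{FN} is the expectation that convex problems on the sphere have a structure which makes them cheaper to solve. This suggests two questions. Is there a rigidity which affects \emph{all} spherically convex functions, and not only quadratic ones? If so, does it lower the cost of solving \eqref{eq:prob}?

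In a Euclidean ball of radius $R$ and high dimension, minimizing a $1$-Lipschitz convex function to accuracy $\eps$ takes of the order of $R^2/\eps^2$ evaluations of the function and a subgradient; see \cite{NY}. The Riemannian subgradient method was introduced by Ferreira and Oliveira \cite{FO}. Bounds of order $\eps^{-2}$ are known for it in nonnegative curvature \cite{BFM} and under a lower curvature bound \cite{ZS,FLP}. For smooth functions on spherical caps, the Euclidean accelerated rates were recovered up to logarithmic factors in \cite{MR}. The lower bounds in \cite{HM,CB22,CB23} show that negative curvature makes convex optimization harder. To our knowledge, the complexity of the nonsmooth problem on the sphere has not been determined, and positive curvature has not been shown to improve the dependence on $\eps$.

Our goal is to answer both questions affirmatively. Suppose that a convex function is at most $c$ on a geodesic segment of length $\ell$ in the interior of its domain. We show that at a small distance $s$ from the midpoint it is at most $c+O(s^p)$, for every $p>1$ with
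\[
\frac1p>1-\frac{\ell^2}{\pi^2},
\]
and that this threshold is sharp. Hence long sublevel sets cannot be as thin as they can in Euclidean space. For $1$-Lipschitz convex functions on a cap of radius $R<\pi/2$, when $\eps$ is small and the dimension is large, we deduce that the number of queries needed is
\[
\frac1{\eps^{2}}\min\Big\{R^2,\frac1{\log(1/\eps)}\Big\}
\]
up to absolute constant factors (Theorem~\ref{th:main}). The lower bound holds for randomized methods, and the upper bound is attained by the subgradient method with a constant step or with Polyak's step. The upper bound of order $\eps^{-2}/\log(1/\eps)$ extends to all complete manifolds with curvature bounded below by a positive constant, provided that $f$ is convex and Lipschitz on a ball about a minimizer which has the starting point in its interior (Theorem~\ref{th:upper}). If the set of minimizers in the cap has diameter at least $D\in(0,2R)$, the gain is polynomial, and the complexity in high dimension is $\eps^{-2(1-D^2/\pi^2)+o(1)}$ (Theorem~\ref{th:diam}).

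Several of our tools are borrowed. The use of the second variation along parallel fields to extract strict convexity from positive curvature goes back to \cite{CG,GW}. We insert it in a two-point maximum principle of the kind surveyed in \cite{An}. The analysis of subgradient steps through balls contained in sublevel sets is classical; see \cite[Section~3.2]{Ne} and \cite{Gr}. Our lower bounds transplant to the sphere the maxima of coordinates from \cite{NY}, and the count of revealed signs follows \cite{GKNS}.

Section~\ref{sec:not} fixes the notation and collects auxiliary facts. The growth estimate is proved in Section~\ref{sec:growth}. In Section~\ref{sec:weights} we construct convex functions showing that it is sharp, and we apply them to quadratic functions. Section~\ref{sec:sub} treats the subgradient method, and Section~\ref{sec:compl} determines the complexity on caps. Section~\ref{sec:final} contains some closing comments.

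\section{Notations and basic results}\label{sec:not}

Throughout, $M$ is a complete connected Riemannian manifold of dimension at least $2$ with sectional curvature at least $\kappa>0$. Its distance is $d$, and $B(x,r)$ is a \emph{closed} ball. The main example is the unit sphere
\[
\SP^n:=\{x=(x_0,\dots,x_n)\in\R^{n+1}~:~\|x\|=1\},\qquad n\ge2,
\]
for which we take $\kappa=1$. We denote by $e^0,\dots,e^n$ the canonical basis and write $o:=e^0$. The \emph{cap} of radius $R$ is $B_R:=B(o,R)$; thus $B_{\pi/4}$ is the trace of the Lorentz cone on the sphere. A proper subset of $\SP^n$ is \emph{spherically convex} if it contains all minimal geodesics between its points. The cone that it generates is then convex; see \cite{FIN}. We write $t_+:=\max\{t,0\}$.

A function $f:\Omega\to\R$, where $\Omega\subset M$, is \emph{convex} if it is convex along every geodesic segment contained in $\Omega$. On a spherically convex set this is spherical convexity in the sense of \cite{FN}. A vector $g\in T_xM$ is a \emph{subgradient} of $f$ at $x$, written $g\in\partial f(x)$, if
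\begin{equation}\label{eq:subg}
f(\exp_xv)\ge f(x)+\lng g,v\rng\qquad\text{whenever }\exp_x(tv)\in\Omega\text{ for all }t\in[0,1].
\end{equation}
In the interior of $\Omega$, a convex function is locally Lipschitz and has subgradients, whose norms are at most $L$ if $f$ is $L$-Lipschitz; see \cite{Ud}. By taking limits, an $L$-Lipschitz convex function on $B_R$, $R<\pi/2$, also has a subgradient of norm at most $L$ at each boundary point.

We use the following standard facts; see \cite{CE}. A minimal geodesic has length at most $\pi/\sqrt\kappa$. If $t\mapsto\exp_x(tv)$ is minimal on $[0,1]$, then Toponogov's theorem gives
\begin{equation}\label{eq:hinge}
d(\exp_xv,\exp_xw)\le\|v-w\|,\qquad w\in T_xM.
\end{equation}
Next, let $\alpha:[0,s]\to M$ be a unit speed geodesic with $s>0$, and let $V$ be a smooth vector field along $\alpha$. The length $\lambda(\tau)$ of the curve $r\mapsto\exp_{\alpha(r)}(\tau V(r))$ is smooth near $\tau=0$, and
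\begin{equation}\label{eq:var1}
\lambda'(0)=\lng V(s),\alpha'(s)\rng-\lng V(0),\alpha'(0)\rng .
\end{equation}
If the component of $V$ orthogonal to $\alpha'$ is a parallel field $E$, then the second variation formula gives
\begin{equation}\label{eq:var2}
\lambda''(0)\le-\kappa s\|E\|^2 .
\end{equation}
There are no boundary terms in \eqref{eq:var2}, because the endpoints move along geodesics. Finally, if $\lambda$ and $u$ are positive smooth functions of one variable and $H=\lambda^pu^{1-p}$, then
\begin{equation}\label{eq:H}
\frac{H''}{H}=p\,\frac{\lambda''}{\lambda}-(p-1)\frac{u''}{u}+p(p-1)\Big(\frac{\lambda'}{\lambda}-\frac{u'}{u}\Big)^2 .
\end{equation}

The \emph{spindle} of radius $\rho>0$ around a unit speed geodesic $\gamma:[0,\ell]\to M$ is the compact set
\[
\Sigma(\gamma,\rho):=\bigcup_{0\le t\le\ell}B\big(\gamma(t),\,\rho\sin(\pi t/\ell)\big).
\]

\begin{lemma}\label{lem:spindle}
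Let $0<R<\pi/2$ and let $\gamma$ be a geodesic segment of length $\ell$ in $B_R$. If $\rho\le(\ell^2\cot R)/8$, then $\Sigma(\gamma,\rho)\subset B_R$.
\end{lemma}
\begin{proof}
The function $c(t)=\lng o,\gamma(t)\rng=\cos d(o,\gamma(t))$ satisfies $c\ge\cos R$ and $c''=-c\le-\cos R$. Hence $c(t)-\cos R\ge\frac12t(\ell-t)\cos R$. On the other hand, $c(t)-\cos R\le(R-d(o,\gamma(t)))\sin R$. Since $\sin(\pi\theta)\le4\theta(1-\theta)$ on $[0,1]$, we obtain $R-d(o,\gamma(t))\ge\rho\sin(\pi t/\ell)$.
\end{proof}

Let $C\subset\SP^n$ be closed and spherically convex, and let $\Pi$ be the Euclidean projection onto the cone generated by $C$. When $\Pi x\ne0$, the point of $C$ nearest to $x\in\SP^n$ is $P_C(x):=\Pi x/\|\Pi x\|$.

\begin{lemma}\label{lem:proj}
If $y\in C$ and $d(x,y)<\pi/2$, then $\Pi x\neq0$ and $d(P_C(x),y)\le d(x,y)$.
\end{lemma}
\begin{proof}
We have $\lng\Pi x,y\rng\ge\lng x,y\rng>0$ and $\|\Pi x\|\le1$. Thus $\lng P_C(x),y\rng\ge\lng x,y\rng$.
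\end{proof}

\begin{lemma}\label{lem:ball}
Let $f:\Omega\to\R$ be convex, and let $t\mapsto\exp_x(tv)$, $t\in[0,1]$, be a minimal geodesic in $\Omega$ ending at $z$. Suppose that $B(z,r)\subset\Omega$ and that $f<f(x)$ on $B(z,r)$. Assume one of the following:
\begin{itemize}
\item[(a)] $\Omega$ contains the closed $r$-neighbourhood of this geodesic;
\item[(b)] $\Omega=B_R\subset\SP^n$ with $R<\pi/2$, and $\|v\|+r<\pi$.
\end{itemize}
Then every $g\in\partial f(x)$ is nonzero and satisfies $-\lng g,v\rng>r\|g\|$.
\end{lemma}
\begin{proof}
Since $f(z)<f(x)$, \eqref{eq:subg} gives $g\ne0$. Let $w=v+rg/\|g\|$. By \eqref{eq:hinge}, $\exp_xw\in B(z,r)$. The geodesic $\exp_x(tw)$, $t\in[0,1]$, lies in $\Omega$. In case (a) this follows from \eqref{eq:hinge}, and in case (b) the geodesic is minimal and has its endpoints in $B_R$. Therefore $0>f(\exp_xw)-f(x)\ge\lng g,v\rng+r\|g\|$.
\end{proof}

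\section{Convex functions near a geodesic segment}\label{sec:growth}

In Euclidean space the distance to a segment is convex and grows linearly. In this section we show that in positive curvature no convex function behaves in this way.

\begin{theorem}\label{th:growth}
Let $\gamma:[0,\ell]\to M$ be a unit speed geodesic, and let $f$ be convex and $L$-Lipschitz on $\Sigma(\gamma,\rho)$, where $L>0$. Let $a\in(0,1)$ satisfy
\begin{equation}\label{eq:a}
a\le\frac{\kappa\ell^2}{\pi^2(1+\kappa\rho^2)},
\end{equation}
and put $p=1/(1-a)$ and $\bar z=\gamma(\ell/2)$. Then
\[
f(z)\le\max\{f(\gamma(0)),f(\gamma(\ell))\}+L\rho\Big(\frac{d(z,\bar z)}{\rho}\Big)^{p},\qquad z\in B(\bar z,\rho).
\]
\end{theorem}
\begin{proof}
After subtracting a constant, the maximum on the right is $0$, so that $f\circ\gamma\le0$. Let $u(t)=\rho\sin(\pi t/\ell)$. On the compact set of pairs $(z,t)\in M\times[0,\ell]$ with $d(z,\gamma(t))\le u(t)$, define
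\[
\Phi(z,t):=f(z)-L\,d(z,\gamma(t))^p\,u(t)^{1-p}.
\]
The subtracted term lies between $0$ and $Lu(t)$. We set it equal to $0$ for $t\in\{0,\ell\}$, and then $\Phi$ is continuous. It suffices to prove that $\Phi\le0$ and to take $t=\ell/2$.

Suppose that $\Phi$ has a positive maximum at $(z,t)$, and let $s=d(z,\gamma(t))$. If $s=0$, then $\Phi(z,t)=f(\gamma(t))\le0$. If $s=u(t)$, then $\Phi(z,t)=f(z)-Ls\le f(\gamma(t))\le0$. Hence $0<s<u(t)$, and in particular $0<t<\ell$. Let $\alpha:[0,s]\to M$ be a minimal unit speed geodesic from $\gamma(t)$ to $z$. Write
\[
\gamma'(t)=b\,\alpha'(0)+E(0),
\]
where $E$ is parallel along $\alpha$ and orthogonal to $\alpha'$. Thus $\|E\|^2=1-b^2$. Put $\omega=u'(t)/u(t)$.

Consider any field $V$ along $\alpha$ with $V(0)=\gamma'(t)$. Let $\lambda$ be the associated length function, and let
\[
\zeta(\tau)=\exp_z(\tau V(s)),\qquad H(\tau)=\lambda(\tau)^pu(t+\tau)^{1-p}.
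\]
We have $d(\zeta(\tau),\gamma(t+\tau))\le\lambda(\tau)<u(t+\tau)$ for small $|\tau|$, and $\lambda(0)=s$. The maximality of $(z,t)$ therefore gives
\begin{equation}\label{eq:touch}
f(\zeta(\tau))-f(z)\le L\big(H(\tau)-H(0)\big)\qquad\text{for small }|\tau|.
\end{equation}

First take $V(r)=(1-r/s)(b\alpha'(r)+E(r))$. Then $\zeta$ is constant, so \eqref{eq:touch} implies $H'(0)=0$. Since $\lambda'(0)=-b$ by \eqref{eq:var1}, this reads $-pb/s-(p-1)\omega=0$. Using $(p-1)/p=a$, $s<u(t)$ and $|u'|\le\pi\rho/\ell$, we obtain
\begin{equation}\label{eq:b}
|b|=as|\omega|<a\pi\rho/\ell .
\end{equation}

Next take $V(r)=(b+\omega r)\alpha'(r)+E(r)$. By \eqref{eq:var1} and \eqref{eq:var2},
\[
\frac{\lambda'(0)}{\lambda(0)}=\omega,\qquad\frac{\lambda''(0)}{\lambda(0)}\le-\kappa(1-b^2).
\]
The square in \eqref{eq:H} thus vanishes at $\tau=0$. Since $u''=-(\pi/\ell)^2u$, inequalities \eqref{eq:b} and \eqref{eq:a} yield
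\[
\frac{H''(0)}{pH(0)}\le-\kappa+\kappa b^2+\frac{a\pi^2}{\ell^2}<-\kappa+\frac{a\pi^2}{\ell^2}(1+a\kappa\rho^2)\le0 .
\]
Adding \eqref{eq:touch} at $\tau$ and at $-\tau$ gives $f(\zeta(\tau))+f(\zeta(-\tau))<2f(z)$ for small $\tau>0$. As $\zeta$ is a geodesic in the spindle, this contradicts the convexity of $f$.
\end{proof}

\begin{corollary}\label{cor:eb}
Let $\Omega\subset\SP^n$ be open and spherically convex, let $f:\Omega\to\R$ be convex, and let $X$ be its set of minimizers. Suppose that $\Omega\cap\partial X$ contains a geodesic segment of length $\ell>0$, where the boundary is taken in $\SP^n$. If
\[
f(x)-\min f\ge c\,d(x,X)^q
\]
near the midpoint of this segment, with $c>0$ and $q\ge1$, then $\ell\le\pi\sqrt{1-1/q}$.
\end{corollary}
\begin{proof}
The midpoint $\bar z$ lies on the boundary of the convex cone generated by $X$. Hence there is a unit vector $\nu\perp\bar z$ with $\lng\nu,y\rng\le0$ for all $y\in X$. For small $s>0$, the point $z_s=(\cos s)\bar z+(\sin s)\nu$ satisfies $d(z_s,X)=s$. If the conclusion fails, choose $a\in(0,1)$ with $1-1/q<a<\ell^2/\pi^2$. Theorem~\ref{th:growth}, with a sufficiently small $\rho$, gives $cs^q\le f(z_s)-\min f=O(s^p)$ with $p>q$. This is impossible as $s\to0$.
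\end{proof}

\begin{remark}
The case $q=1$, that of weak sharp minima \cite{LMWY}, is thus excluded whenever $\Omega\cap\partial X$ contains a segment. In particular, if $X\subset\Omega$ is a spherical polytope with more than one point, no convex function on $\Omega$ vanishes on $X$ and is bounded below by a positive multiple of $d(\cdot,X)$.
\end{remark}

\section{Weighted quadratic functions on spherical caps}\label{sec:weights}

In this section we construct a large family of spherically convex functions. For $a\in(0,1)$, let
\[
U_a:=\{x\in\SP^n~:~d(x,o)<\pi\sqrt a/2\},\qquad u_a(x):=\cos\big(d(x,o)/\sqrt a\big).
\]
The function $u_a$ is smooth on $U_a$, with values in $(0,1]$.

\begin{proposition}\label{pr:weight}
Let $a\in(0,1)$ and $p=1/(1-a)$. If $F:\R^{n+1}\to[0,\infty)$ is convex and positively homogeneous of degree one, then $F^pu_a^{1-p}$ is spherically convex on $U_a$.
\end{proposition}
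\begin{proof}
Put $k=1/\sqrt a>1$. At distance $r\in(0,\pi/(2k))$ from $o$, the Hessian of $u_a$ has eigenvalues $-k^2\cos kr$ and $-k\sin kr\cot r$. Since $\tan kr\ge k\tan r$, both are at most $-k^2\cos kr$. Thus $u=u_a\circ\gamma$ satisfies $u''\le-u/a$ for every unit speed geodesic $\gamma$ in $U_a$.

The function $F$ is a supremum of functions $\lng b,\cdot\rng_+$, so it suffices to treat one of these. The function $\lambda=\lng b,\gamma\rng$ satisfies $\lambda''=-\lambda$. Let $H=\lambda_+^pu^{1-p}$. Where $\lambda>0$, \eqref{eq:H} gives
\[
H''/H\ge-p+(p-1)/a=0 .
\]
Elsewhere $H$ takes its minimum value $0$. Hence the continuous function $H$ has a local supporting line at every point, and so it is convex.
\end{proof}

\begin{remark}
Take $F(x)=(x_n)_+$. The resulting function grows like $d(x,X)^p$ near $o$, and $U_a\cap\partial X$ contains segments centred at $o$ of every length less than $\pi\sqrt{1-1/p}$. Therefore Corollary~\ref{cor:eb} is sharp for every $q>1$, and $\pi^2$ cannot be replaced by a smaller constant in \eqref{eq:a}.
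\end{remark}

The case $p=2$ complements the results of \cite{FN}. Although few quadratic forms are convex on $B_{\pi/4}$, one fixed weight makes all the positive semidefinite ones convex there.

\begin{corollary}\label{cor:quad}
Let $0<R\le\pi/2$. There is a positive function $w$ on the interior of $B_R$ such that $w(x)\lng Ax,x\rng$ is spherically convex there for every symmetric positive semidefinite $A$ if and only if $R\le\pi/\sqrt8$. In this case one can take $w=1/u_{1/2}$.
\end{corollary}
\begin{proof}
For sufficiency, apply Proposition~\ref{pr:weight} with $a=1/2$ and $F(x)=\|A^{1/2}x\|$. Conversely, the choice $A=I$ shows that $w$ is convex, and hence continuous. The function $w(x)x_n^2$ satisfies the hypotheses of Corollary~\ref{cor:eb} with $q=2$ and every $\ell<2R$. Thus $2R\le\pi/\sqrt2$.
\end{proof}

\section{The subgradient method in positive curvature}\label{sec:sub}

In this section we turn Theorem~\ref{th:growth} into a bound on the number of subgradient steps. We begin by showing that a subgradient separates a point from a better one by a margin which increases with their distance.

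\begin{proposition}\label{pr:margin}
Let $f:\Omega\to\R$ be convex and $L$-Lipschitz, and let $t\mapsto\exp_x(tv)$, $t\in[0,1]$, be a minimal geodesic in $\Omega$ of length $\ell$ ending at $y$. Let $0<h\le2\rho$, and assume one of the following:
\begin{itemize}
\item[(a)] $\Omega$ contains the closed $\rho$-neighbourhood of this geodesic;
\item[(b)] $\Omega=B_R\subset\SP^n$ with $R<\pi/2$, $\ell\le\pi/2$ and $\rho\le\min\{1,(\ell^2\cot R)/32\}$.
\end{itemize}
If $f(x)-f(y)>Lh$, then every $g\in\partial f(x)$ satisfies
\begin{equation}\label{eq:beta}
-\frac{\lng g,v\rng}{\|g\|}\ge\frac23\,h\,e^{\beta\ell^2},\qquad\text{where }\ \beta:=\frac{\kappa\log(2\rho/h)}{4\pi^2(1+\kappa\rho^2)} .
\end{equation}
\end{proposition}
\begin{proof}
Consider the half of the geodesic which ends at $y$. It has length $\ell/2$ and midpoint $\bar z=\exp_x(3v/4)$. By convexity, $f<f(x)-Lh/2$ at both of its endpoints. Its spindle of radius $\rho$ lies in $\Omega$, in case (b) by Lemma~\ref{lem:spindle}. Put
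\[
a=\frac{\kappa\ell^2}{4\pi^2(1+\kappa\rho^2)}\in(0,1),\qquad r=\rho\Big(\frac h{2\rho}\Big)^{1-a}=\frac h2\,e^{\beta\ell^2}.
\]
Then $r\le\rho$ and $\rho(r/\rho)^{1/(1-a)}=h/2$. Hence Theorem~\ref{th:growth} shows that $f<f(x)$ on $B(\bar z,r)$. Now apply Lemma~\ref{lem:ball} to the vector $3v/4$, noting in case (b) that $3\ell/4+r<\pi$.
\end{proof}

Let $x^*$ be a minimizer, let $\eps>0$, and put $h:=\eps/L$. The \emph{subgradient method} chooses $g^k\in\partial f(x^k)$ with $\|g^k\|\le L$ and sets
\begin{equation}\label{eq:method}
y^k=\exp_{x^k}\Big(-t_k\frac{g^k}{\|g^k\|}\Big),\qquad x^{k+1}=y^k .
\end{equation}
The \emph{projected} method for \eqref{eq:prob} sets $x^{k+1}=P_C(y^k)$ instead. We denote by $N$ the first index with $f(x^N)\le f(x^*)+\eps$, and we assume that
\begin{equation}\label{eq:step}
h\le t_k\le\frac{f(x^k)-f(x^*)}{\|g^k\|},\qquad k<N.
\end{equation}
This covers the constant step $t_k=h$ and Polyak's step, which is the upper bound in \eqref{eq:step}. Neither depends on the curvature.

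\begin{theorem}\label{th:upper}
Let $0<h<2\rho$ and $d(x^0,x^*)\le R$. Consider either of the following situations:
\begin{itemize}
\item[(i)] $f$ is convex and $L$-Lipschitz on $B(x^*,R+\rho)\subset M$, the point $x^*$ minimizes $f$, and the method \eqref{eq:method} is used;
\item[(ii)] $C\subset\SP^n$ is closed and spherically convex, $f$ is convex and $L$-Lipschitz on the closed $\rho$-neighbourhood of $C$, the point $x^*$ minimizes $f$ on $C$, $x^0\in C$, $R<\pi/2$, and the projected method is used.
\end{itemize}
If the steps satisfy \eqref{eq:step}, then the iterates $x^0,\dots,x^N$ are well defined and
\[
N\le\frac{1}{h^2}\min\Big\{R^2,\ \frac{6\pi^2(1+\kappa\rho^2)}{\kappa\log(2\rho/h)}\Big\}.
\]
\end{theorem}
\begin{proof}
Write $d_k=d(x^k,x^*)$. Let $k<N$, and assume inductively that $d_k\le R$. Choose $v$ with $\exp_{x^k}v=x^*$ and $\|v\|=d_k$, and put $\mu_k=-\lng g^k,v\rng/\|g^k\|$. By \eqref{eq:subg} and \eqref{eq:step}, $g^k\neq0$ and $\mu_k\ge t_k\ge h$. Hence \eqref{eq:hinge} gives
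\[
d(y^k,x^*)^2\le d_k^2-2t_k\mu_k+t_k^2\le d_k^2-h\mu_k .
\]
Using Lemma~\ref{lem:proj} in case (ii), we conclude that
\begin{equation}\label{eq:descent}
d_k^2-d_{k+1}^2\ge h\mu_k\ge h^2 .
\end{equation}
This completes the induction and shows that $N\le R^2/h^2$.

Case (a) of Proposition~\ref{pr:margin} gives $\mu_k\ge\frac23he^{\beta d_k^2}$. By \eqref{eq:descent} and the convexity of the exponential,
\begin{equation}\label{eq:pot}
e^{-\beta d_{k+1}^2}-e^{-\beta d_k^2}\ge\beta\,(d_k^2-d_{k+1}^2)\,e^{-\beta d_k^2}\ge\frac23\beta h^2 .
\end{equation}
The sum of the left-hand sides over $k<N$ is at most $1$. Thus $N\le3/(2\beta h^2)$, which is the second bound.
\end{proof}

When the feasible set is a cap, no assumption outside it is needed.

\begin{corollary}\label{cor:cap}
Let $0<R<\pi/2$ and let $f$ be convex and $L$-Lipschitz on $C=B_R$. Suppose that $0<h<1$ and $\sqrt h\log(1/h)\le\cot R$; the latter always holds if $R\le\pi/4$. Then the projected method with $x^0=o$ and steps \eqref{eq:step} satisfies
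\[
N\le\frac1{h^2}\min\Big\{R^2,\frac{269}{\log(1/h)}\Big\}.
\]
\end{corollary}
\begin{proof}
Inequality \eqref{eq:descent} holds as before, so $d_k$ decreases and $N\le R^2/h^2$. Let $\Lambda=\log(1/h)$ and $\rho=\sqrt h$. The number $\beta$ in \eqref{eq:beta} is then at least $\Lambda/(16\pi^2)$. If $k<N$ and $d_k^2\ge32/\Lambda$, case (b) of Proposition~\ref{pr:margin} applies and gives \eqref{eq:pot}. Hence there are at most $24\pi^2/(\Lambda h^2)$ such indices. By \eqref{eq:descent}, there are at most $32/(\Lambda h^2)$ other indices $k<N$. Finally, $24\pi^2+32<269$.
\end{proof}

\section{Oracle complexity on spherical caps}\label{sec:compl}

In this section we show that no method improves on Corollary~\ref{cor:cap} by more than a constant factor when the accuracy is small and the dimension is large. We normalize $L=1$, so that $h=\eps$.

A \emph{first-order oracle} for $f$ answers a query $x\in B_R$ with $f(x)$ and a subgradient of norm at most $1$. Let $T_n(R,\eps)$ be the least $T$ for which some randomized algorithm has the following property. For every $1$-Lipschitz convex function $f$ on $B_R\subset\SP^n$ and every oracle for $f$, it makes at most $T$ queries and returns, with probability at least $2/3$, a point $x\in B_R$ with $f(x)\le\min f+\eps$. Define $T_n(R,D,\eps)$ in the same way, using only the functions whose set of minimizers has diameter at least $D$.

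We first describe the hard functions. Let $a\in(0,1)$, $p=1/(1-a)$, $0<r_1<r_2<\pi\sqrt a/2$ and $c,\delta>0$, and let $m$ be an integer with $4\le m\le n$. For $1\le i\le m$ and $\eta\in\{-1,1\}$, put
\[
l_{i,\eta}(x)=(\delta x_0+\eta x_i)_+,\qquad\varphi_{i,\eta}=c\,l_{i,\eta}^{\,p}\,u_a^{1-p}.
\]
On the open hemisphere $\{x_0>0\}$, define
\[
f_{i,\eta}(x)=\begin{cases}\max\{\varphi_{i,\eta}(x),\,d(x,o)-r_1\},&x\in B_{r_2},\\ d(x,o)-r_1,&x\notin B_{r_2},\end{cases}
\qquad f_\sigma=\max_{1\le i\le m}f_{i,\sigma_i},
\]
where $\sigma\in\{-1,1\}^m$. Let $x^\sigma$ be the unit vector in the direction of $e^0-\delta\sum_{i=1}^m\sigma_ie^i$.

\begin{lemma}\label{lem:hard}
Let $0<R<\pi/2$ and $\eps>0$. Assume that:
\begin{itemize}
\item[(i)] each $\varphi_{i,\eta}$ is $1$-Lipschitz and less than $r_2-r_1$ on $B_{r_2}$;
\item[(ii)] $\delta\sqrt m\le r_1\le R$;
\item[(iii)] $\eps<c(\delta\cos r_2)^p$.
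\end{itemize}
Then the functions $f_\sigma$ are convex and $1$-Lipschitz on the open hemisphere, and $x^\sigma\in B_R$ minimizes $f_\sigma$. Moreover, they have oracles for which any randomized algorithm that minimizes each $f_\sigma$ to accuracy $\eps$ with probability at least $2/3$ needs at least $m/10$ queries.
\end{lemma}
\begin{proof}
The function $d(\cdot,o)$ is convex on the hemisphere. By Proposition~\ref{pr:weight} and (i), $f_{i,\eta}$ is convex and $1$-Lipschitz in the interior of $B_{r_2}$. Near every other point it equals $d(\cdot,o)-r_1$, again by (i). Hence $f_{i,\eta}$ and $f_\sigma$ are convex and $1$-Lipschitz on the open hemisphere. They are also nonnegative. Since $d(x^\sigma,o)=\arctan(\delta\sqrt m)\le r_1$, we have $x^\sigma\in B_R$ and $f_\sigma(x^\sigma)=0$.

Suppose that $\sigma_ix_i\ge0$ for some $i$. If $x\in B_{r_2}$, then $f_\sigma(x)\ge c(\delta\cos r_2)^p>\eps$. Otherwise $f_\sigma(x)>r_2-r_1>\varphi_{i,\sigma_i}(o)=c\delta^p>\eps$. Therefore
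\begin{equation}\label{eq:signs}
f_\sigma(x)\le\eps\quad\Longrightarrow\quad\sigma_ix_i<0\ \text{ for all }1\le i\le m .
\end{equation}

We now define the oracle. Fix a subgradient of each $f_{i,\eta}$ at each point, independently of $\sigma$. Given $x$, order the indices $1,\dots,m$ by decreasing $|x_i|$, breaking ties by index. Inspect the signs $\sigma_i$ in this order, and stop at the first $i$ with $\sigma_i=\sgn x_i$, where $\sgn0=1$. This index maximizes $\sigma_jx_j$. If there is no such index, all signs have been inspected, and we let $i$ be the smallest maximizer. In both cases $f_\sigma(x)=f_{i,\sigma_i}(x)$. The oracle returns this value and the fixed subgradient of $f_{i,\sigma_i}$ at $x$, which is also a subgradient of $f_\sigma$. The answer depends only on $x$ and the inspected signs.

Take $\sigma$ uniformly at random, and fix the random choices of an algorithm making at most $T$ queries. Conditionally on all inspections so far, the uninspected signs are independent and uniform. Each newly inspected sign stops the current scan with probability $1/2$. Hence the expected number of signs inspected during the whole run is at most $2T$, and this number exceeds $m/2$ with probability at most $4T/m$. If it does not exceed $m/2$, then by \eqref{eq:signs} the output succeeds with conditional probability at most $2^{-m/2}\le1/4$. Averaging over the random choices gives $2/3\le4T/m+1/4$. Thus $T\ge m/10$.
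\end{proof}

\begin{theorem}\label{th:main}
Let $0<R<\pi/2$, $0<\eps\le R/1000$ and $\sqrt\eps\log(1/\eps)\le\cot R$. Put
\[
r:=\min\Big\{R,\frac1{\sqrt{\log(1/\eps)}}\Big\}.
\]
If $n\ge r^2/\eps^2$, then
\[
10^{-5}\,\frac{r^2}{\eps^2}\le T_n(R,\eps)\le270\,\frac{r^2}{\eps^2}.
\]
The upper bound holds for every $n\ge2$ and is achieved by a deterministic method.
\end{theorem}
\begin{proof}
For the upper bound, run the projected method with constant step $\eps$ from $o$ and return the best queried point, stopping early if a zero subgradient occurs. By Corollary~\ref{cor:cap}, at most $1+269r^2/\eps^2$ queries suffice.

The assumption $\eps\le R/1000<1/600$ implies $128\eps\le r\le1/2$. In particular, $1\le r^2/\eps^2$, which completes the upper bound. For the lower bound, apply Lemma~\ref{lem:hard} with
\[
a=r^2,\quad r_1=\frac r2,\quad r_2=r,\quad c=\frac{(4r)^{1-p}}4,\quad\delta=32\eps,\quad m=\Big\lfloor\Big(\frac r{64\eps}\Big)^2\Big\rfloor .
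\]
Then $4\le m\le n$, $\delta\le r$ and $p-1\le4r^2/3\le1/3$. Condition (ii) is immediate.

To check (i), write $l=l_{i,\eta}$ and $\varphi=\varphi_{i,\eta}$. On $B_r$ we have $l\le2r$, $u_a\ge\cos1>1/2$ and $\|\nabla u_a\|\le1/r$. Hence $l/(4ru_a)<1$, and
\[
\varphi=\frac l4\Big(\frac l{4ru_a}\Big)^{p-1}<\frac r2 .
\]
The function $\varphi$ is of class $C^1$, and its gradient vanishes where $l=0$. Where $l>0$ we have $\|\nabla l\|\le2$, so that
\[
\|\nabla\varphi\|\le\frac14\Big(p\|\nabla l\|+(p-1)\frac l{u_a}\|\nabla u_a\|\Big)\le\frac14\Big(\frac83+\frac43\Big)=1 .
\]
Condition (iii) follows from $\cos r\ge1/2$ and $r^2\log(1/\eps)\le1$, which give
\[
c(\delta\cos r)^p\ge4\eps\Big(\frac{4\eps}r\Big)^{p-1}\ge4\eps\cdot\eps^{4r^2/3}\ge4e^{-4/3}\eps>\eps .
\]
Finally, $m\ge\frac45(r/(64\eps))^2$, and so $m/10\ge10^{-5}r^2/\eps^2$.
\end{proof}

In Euclidean space, a long segment of minimizers does not change the exponent of the complexity, as one sees by adding a variable on which $f$ does not depend. On the sphere it does.

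\begin{theorem}\label{th:diam}
Let $0<R<\pi/2$ and $0<D<2R$. Then
\[
\lim_{\eps\to0}\frac{\log\sup_nT_n(R,D,\eps)}{\log(1/\eps)}=2\Big(1-\frac{D^2}{\pi^2}\Big).
\]
\end{theorem}
\begin{proof}
For the upper bound, fix $0<a<D^2/\pi^2$. Choose $\rho\in(0,1]$ with $\rho\le(D^2\cot R)/8$ and $a(1+\rho^2)\le D^2/\pi^2$. For $\eps\le\rho$, put $s=\rho(\eps/\rho)^{1-a}\le\rho$. The set of minimizers is compact and convex, so it contains a segment of length $D$. Let $\bar z$ be its midpoint. By Lemma~\ref{lem:spindle} and Theorem~\ref{th:growth},
\[
B(\bar z,s)\subset B_R\qquad\text{and}\qquad f\le\min f+\eps\ \text{ on }B(\bar z,s).
\]
Run the projected method from $o$ with constant step $s$. Suppose that $d(x^k,\bar z)\le R$, which holds for $k=0$, and that $f(x^k)>\min f+\eps$. Case (b) of Lemma~\ref{lem:ball}, \eqref{eq:hinge} and Lemma~\ref{lem:proj} give
\[
d(x^{k+1},\bar z)^2\le d(x^k,\bar z)^2-2s^2+s^2 .
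\]
Hence $T_n(R,D,\eps)\le1+R^2/s^2=O(\eps^{-2(1-a)})$, uniformly in $n$. Now let $a$ increase to $D^2/\pi^2$.

For the lower bound, fix $D^2/\pi^2<a<1$ and $D/2<r_1<r_2<\min\{R,\pi\sqrt a/2\}$. If $\delta\le1$, the functions $l_{i,\eta}$ are $2$-Lipschitz and at most $2$. On $B_{r_2}$ we have $u_a\ge\cos(r_2/\sqrt a)>0$ and $\|\nabla u_a\|\le1/\sqrt a$. Thus condition (i) of Lemma~\ref{lem:hard} holds for some $c>0$ depending only on $a$, $r_1$ and $r_2$. Define $\delta$, $m$ and $n$ by
\[
c(\delta\cos r_2)^p=2\eps,\qquad m=\big\lfloor(r_1-D/2)^2/\delta^2\big\rfloor,\qquad n=m+1 .
\]
For small $\eps$ we have $\delta\le1$ and $m\ge4$, and all conditions of the lemma hold. The functions $l_{i,\sigma_i}$ vanish on the segment
\[
(\cos t)\,x^\sigma+(\sin t)\,e^n,\qquad|t|\le D/2 .
\]
This segment lies in $B_{r_1}$, because $d(x^\sigma,o)\le\delta\sqrt m\le r_1-D/2$. It therefore consists of minimizers of $f_\sigma$, and $T_n(R,D,\eps)\ge m/10$. Since $m$ has order $\eps^{-2(1-a)}$, letting $a$ decrease to $D^2/\pi^2$ concludes the proof.
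\end{proof}

\begin{remark}
For general feasible sets, the convexity of $f$ on a neighbourhood of $C$ cannot be dropped from Theorem~\ref{th:upper}. Let $n\ge4$, $\delta=1/\sqrt n$ and $C=\{x\in\SP^n:|x_i|\le\delta x_0,\ 1\le i\le n\}$. A linear function is spherically convex where it is nonpositive. Hence $f(x)=\max_i(\sigma_ix_i-\delta x_0)$ is convex and $\sqrt2$-Lipschitz on $C$. With $m=n$, it equals $-\sqrt2\,\delta$ at $x^\sigma$, and it is at least $-\delta$ if some $\sigma_ix_i\ge0$. The count in Lemma~\ref{lem:hard} shows that the accuracy $\eps=0.4\,\delta$ requires $n/10$ queries, which is of order $\eps^{-2}$.
\end{remark}

We finish by showing that there is no similar gain for smooth functions. We use the following theorem of Nemirovsky \cite{Nem}. There are absolute constants $c_0,C_0>0$ such that, whenever $k\ge1$, $n\ge C_0k$ and $R>0$, the following holds. For every deterministic method which receives $b\in\R^n$, computes at most $k$ products of vectors with a symmetric matrix $G$, and returns $\xi\in\R^n$, there is an instance with $\|G\|\le1$, $b=G\xi^*$ and $\|\xi^*\|\le R$ on which $\|G\xi-b\|\ge c_0R/k$.

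\begin{proposition}
There are absolute constants $c_1,C_1>0$ with the following property. Let $0<R\le\pi/4$, $T\ge1$ and $n\ge C_1T$. For every deterministic method using at most $T$ values and gradients, there is a smooth convex function on $B_R\subset\SP^n$, with Hessian of norm at most $C_1$, on which the error of the method is at least $c_1R^2/T^2$.
\end{proposition}
\begin{proof}
Write $x=(x_0,\tilde x)$ and, for $G$ and $b$ as above, let $f(x)=\|G\tilde x-x_0b\|^2/u_{1/2}(x)$. This function is convex by Corollary~\ref{cor:quad}. It vanishes at the point of $B_R$ in the direction of $(1,\xi^*)$. On $B_{\pi/4}$, the numerator, the function $1/u_{1/2}$ and their first two derivatives are bounded in norm independently of $n$, and hence so is the Hessian of $f$. A value and a gradient of $f$ can be computed from $b$ with two products by $G$. Finally, an output $x\in B_R$ yields $\xi=\tilde x/x_0$ with $\|G\xi-b\|^2\le2f(x)$. The result follows from Nemirovsky's theorem with $k=2T$.
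\end{proof}

\section{Final remarks}\label{sec:final}

The scarcity of convex quadratic functions found in \cite{FN} has a counterpart for arbitrary convex functions, and this counterpart governs the complexity of nonsmooth minimization on caps. For small $\eps$ and large dimension, a cap costs as much as a Euclidean ball of radius $\min\{R,(\log(1/\eps))^{-1/2}\}$, up to constant factors. We have not optimized these factors, and with the present ones the logarithmic bound improves on $R^2/\eps^2$ only for extremely small $\eps$. We do not know whether $\eps^2\log(1/\eps)\sup_nT_n(R,\eps)$ converges as $\eps\to0$. Our lower bounds are proved only for the round sphere, and it remains open whether other positively curved manifolds allow a larger gain.

\end{document}
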